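# The Price of an Unknown Error Location in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spark of a gammoid is a graph criterion for telling sparse errors in a dynamic network apart from exact data. We ask how much accuracy is lost under measurement noise because the location of the errors is unknown. For a gammoid with spark greater than $2k$, the answer depends on two integers $d_k\le d_{2k}$, defined by the lengths of node-disjoint paths. We determine the minimax rates for $k$-sparse errors of Sobolev smoothness $\beta$ in a fixed network, as the noise level $\epsilon$ tends to zero. Each rate has the form $\epsilon^{\beta/(\beta+\gamma)}$. Under white noise, $\gamma=d_k+\frac12$ for reconstruction at a known location, $\gamma=\max\{d_k+\frac12,d_{2k}\}$ for reconstruction at an unknown location, and $\gamma=\max\{d_k+\frac14,d_{2k}\}$ for localization. Thus an unknown location either leaves the rate unchanged or reduces it to exactly the rate for deterministic noise of norm $\epsilon$. These results hold for linear systems with generic weights. They also hold for sufficiently small and smooth errors in nonlinear systems whose Jacobian stays generic along the error-free trajectory. If every node is a possible error source, both integers can be computed in polynomial time.

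---

Faults, model errors and influences from the environment can all be represented as unknown inputs to a dynamic network. Kahl, Weber and Kschischo [1] proposed to find them under the assumption that at most $k$ nodes are affected. They described the node-disjoint paths from the possible sources to the sensors by a gammoid, and their uniqueness criterion is that the spark of this gammoid exceeds $2k$. Related criteria for exact data appear in work on attack identification [2, 3] and on invertibility with sparse inputs [4].

These criteria do not tell us what can be recovered from noisy data. The error bound in [1] assumes a restricted isometry property. For square integrable inputs on a finite time interval this property cannot hold, since the input-output map is compact. Stochastic noise is left open in [1].

Noise is well understood when a single input acts on a linear system at a known node. If the output is $d$ times smoother than the input, we have a Laplace deconvolution problem with minimax rate $\epsilon^{\beta/(\beta+d+1/2)}$ [5]. Detection in inverse problems of this degree has the rate $\epsilon^{\beta/(\beta+d+1/4)}$ [6]. For a known set of several input nodes, the number of derivatives lost is the largest order of a zero at infinity, whose generic value can be read from the graph [7, 8].

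In this paper we ask what it costs not to know the location. Our first result is a formula for the number $d_r$ of derivatives lost in the worst case over all sets of at most $r$ nodes. It replaces the search over these sets by one minimum cost flow problem per node. Our second result is a sharp stability inequality, which takes the place of the restricted isometry property. Our main result gives matching upper and lower bounds for reconstruction and localization, without logarithmic factors. The last two results cover generic linear systems, and small smooth errors in nonlinear systems under a nondegeneracy condition. To our knowledge, these rates are new even for one error in a linear network.

Two candidate locations together involve $2k$ nodes, so one might expect the index $d_{2k}+\frac12$. This is too pessimistic whenever $d_{2k}>d_k$. We split the outputs of two candidates into a part where they are well separated and a part where they are nearly parallel. On the first part no decision between the candidates is needed. On the second part the two projections differ by a Hilbert–Schmidt operator, so a decision can be made as accurately as in finite dimensions.

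## Background

### Open dynamic systems and their gammoids

We consider a known system
$$\dot x(t)=f(x(t))+w(t),\qquad x(0)=x_0,\qquad y(t)=x_Z(t),\qquad t\in[0,T],\tag{1}$$
with known initial state, nodes $\mathcal N=\{1,\dots,N\}$, sensor nodes $Z\subseteq\mathcal N$ and unknown input $w$. The vector field $f$ is smooth, and each of its derivatives of positive order is bounded. We write $\Phi(w)=y$, and $x^0$ denotes the trajectory for $w=0$.

The influence graph $g$ has an edge $i\to j$, for $i\ne j$, if $\partial f_j/\partial x_i\not\equiv0$. A matrix $A$ is *compatible* with $g$ if its off-diagonal entries $A_{ji}$ vanish whenever $i\to j$ is not an edge. Every Jacobian $f'(x)$ is compatible.

**Definition 1** (following [1]). Let $\Gamma=(\mathcal L,g,Z)$ be the gammoid with a nonempty input ground set $\mathcal L\subseteq\mathcal N$. A *linking* of $S$ is a family of node-disjoint paths into $Z$, one from each node of $S$. A path may consist of a single node. A set is *independent* if it has a linking. The *spark* of $\Gamma$ is the smallest size of a dependent subset of $\mathcal L$, or $\infty$ if there is none.

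The symbol $\|\cdot\|$ denotes the $L^2$ norm on $[0,T]$ or the associated operator norm, and $(Ju)(t)=\int_0^tu$. The support of $w$ is the set of nodes $i$ with $w_i\neq0$. The space $\mathcal W_S$ consists of the $L^2$ inputs with support in $S$. We abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ by $S+v$ and $S-v$.

### Noisy outputs

Fix integers $k,\beta\ge1$, a radius $R>0$ and an error probability $\alpha\in(0,\frac12)$. The unknown error lies in
$$\Theta=\{w:\ \operatorname{supp}w\subseteq\mathcal L,\ |\operatorname{supp}w|\le k,\ \|w\|_{H^\beta}\le R\}.$$
In the white noise model we observe
$$Y=\Phi(w)+\epsilon\dot W,\tag{2}$$
where $\dot W$ is standard Gaussian white noise, independent between sensors. Procedures based on $Y$ may be randomized.

**Definition 2.** Each of the following radii is the infimum of the numbers $\rho>0$ for which some procedure has the stated property for every $w\in\Theta$.

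1. $\rho_{\rm rec}$: from $Y$ it returns $\hat w$ such that $\|\hat w-w\|\le\rho$ with probability at least $1-\alpha$.
2. $\rho_{\rm ora}$: it does the same, but an oracle also supplies a set $S\subseteq\mathcal L$ with $\operatorname{supp}w\subseteq S$ and $|S|\le k$.
3. $\rho_{\rm loc}$: from $Y$ it returns $\hat S$ such that $\{i:\|w_i\|\ge\rho\}\subseteq\hat S\subseteq\operatorname{supp}w$ with probability at least $1-\alpha$.
4. $\rho_{\rm det}$: from any $y^{\rm data}$ with $\|y^{\rm data}-\Phi(w)\|\le\epsilon$ it returns $\hat w$ such that $\|\hat w-w\|\le\rho$.

Localization therefore means finding every large error without accusing any intact node.

## Results

### The depth of a gammoid

**Definition 3.** For an independent set $S$, let $\ell(S)$ be the smallest number of nodes in a linking of $S$, with $\ell(\emptyset)=0$. For $S\ne\emptyset$ and $1\le r<\operatorname{spark}\Gamma$, define
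$$d(S)=\max_{v\in S}\big(\ell(S)-\ell(S-v)\big),\qquad d_r=\max_{S\subseteq\mathcal L,\ 1\le|S|\le r}d(S).$$
We call $d_r$ the **depth** of order $r$.

Clearly $1\le d_1\le d_2\le\cdots$. For a linear system with input set $S$, the number $d(S)$ is the largest generic order of a zero at infinity [7].

For $v\notin Z$, let $\lambda_r(v)$ be the smallest total number of edges in $r$ paths from $v$ to $Z$, any two of which share only $v$. Put $\lambda_0(v)=0$, and put $\lambda_r(v)=\infty$ if there are no such paths.

**Theorem 4.** *Let $\mathcal L=\mathcal N\ne Z$ and $r\geq1$. Then $\operatorname{spark}\Gamma>r$ if and only if $\lambda_r(v)<\infty$ for every $v\notin Z$. In that case*
$$d_r=1+\max_{v\notin Z}\big(\lambda_r(v)-\lambda_{r-1}(v)\big).\tag{3}$$

The first assertion is a form of Menger's theorem. Each $\lambda_r(v)$ is the cost of a minimum cost flow, so (3) can be evaluated in time polynomial in $N$, for every $r$.

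### Stability of sparse errors

In Definition 9 we specify a nonempty Zariski open set of compatible matrices, determined by $\Gamma$ and $k$. We call its members **regular**. In particular, the regular matrices form an open set of full measure. The remaining results use the following assumption.

**Assumption (H).** We have $\operatorname{spark}\Gamma>2k$, and $f'(x^0(t))$ is regular for all $t\in[0,T]$. If $f$ is not linear, we also require $\beta\ge d_{2k}-1$ and $R\le R_0$, where $R_0>0$ is the system dependent constant of Lemma 11.

The condition on the Jacobian holds for almost all weights of a linear system, and it persists under $C^1$-small nonlinear perturbations with the same graph. It also holds on a short horizon whenever $f'(x_0)$ is regular.

**Theorem 5.** *Under (H) there is a constant $C$ such that*
$$\|J^{d_{2k}}(w-\tilde w)\|\le C\,\|\Phi(w)-\Phi(\tilde w)\|\qquad\text{for all }w,\tilde w\in\Theta.$$
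*No smaller integer can replace the exponent $d_{2k}$.*

### Optimal reconstruction and localization

**Theorem 6.** *Under (H), each radius in Definition 2 satisfies $\rho\asymp\epsilon^{\beta/(\beta+\gamma)}$ as $\epsilon\to0$, with the following index $\gamma$.*

| Radius | Task | $\gamma$ |
|---|---|---|
| $\rho_{\rm ora}$ | reconstruction, known location, white noise | $d_k+\frac12$ |
| $\rho_{\rm det}$ | reconstruction, unknown location, deterministic noise | $d_{2k}$ |
| $\rho_{\rm rec}$ | reconstruction, unknown location, white noise | $\max\{d_k+\frac12,\ d_{2k}\}$ |
| $\rho_{\rm loc}$ | localization, white noise | $\max\{d_k+\frac14,\ d_{2k}\}$ |

*The implied constants may depend on all the fixed data, but not on $\epsilon$.*

Since the depths are integers, there are exactly two cases.

**Corollary 7.** *Assume (H).*

1. *If $d_{2k}=d_k$, then $\rho_{\rm rec}\asymp\rho_{\rm ora}$ and $\rho_{\rm loc}=o(\rho_{\rm rec})$.*
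2. *If $d_{2k}>d_k$, then $\rho_{\rm rec}\asymp\rho_{\rm loc}\asymp\rho_{\rm det}$ and $\rho_{\rm ora}=o(\rho_{\rm rec})$.*

In the second case white noise, despite its infinite energy, gives the same rate as a disturbance of norm $\epsilon$. All proofs are in the Appendix.

## Examples

In both examples the system is linear with generic weights, $\mathcal L=\mathcal N$ and $k=1$.

### Example 1: Sensors on a ring

Consider a ring with edges in both directions and at least two sensors, spaced $m\ge2$ edges apart. A node at distance $j$ from the nearest sensor, with $1\le j\le m/2$, has $\lambda_1=j$ and $\lambda_2=m$. Hence
$$d_1=1+\lfloor m/2\rfloor,\qquad d_2=m.$$
For $m=2$ the unknown location does not affect the rate, and for every $m\ge3$ it does. With $m=10$ and $\beta=2$, the rate deteriorates from $\epsilon^{4/17}$ to $\epsilon^{1/6}$.

The most difficult position also changes. If the location is known, it lies midway between two sensors. If the location is unknown, it lies next to a sensor. An error there can be imitated by an error at the sensor node itself, and only the sensor at the far end of the segment sees the difference.

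### Example 2: Short distances do not suffice

Take a path $1\to2\to\dots\to N-1$, add the edges $i\to N$ for $i\le N-2$, and let $Z=\{N-1,N\}$. Every unobserved node is adjacent to a sensor, so $d_1=2$. However, $\lambda_2(1)=N-1$ and $d_2=N-1$. For $N\geq4$ we obtain
$$\rho_{\rm ora}\asymp\epsilon^{\beta/(\beta+5/2)},\qquad\rho_{\rm rec}\asymp\epsilon^{\beta/(\beta+N-1)}.$$
The spark equals $3$ for all these graphs. Thus the spark and the largest distance to a sensor together give no bound on the price of an unknown location.

## Discussion

Under (H), the depths $d_k$ and $d_{2k}$ determine how quickly the achievable accuracy improves as the noise decreases. When all nodes are possible sources, formula (3) allows sensor configurations to be compared from the graph alone. It shows that the length added by the $2k$-th disjoint path matters, and this can be much larger than the distance to the nearest sensor.

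The results have limits. We do not track how the constants depend on the size of the network or on its weights. Our estimators use $\beta$, $R$ and $\epsilon$, and they compare all pairs of candidate supports. We therefore make no claim of computational efficiency for large $k$.

For nonlinear systems, some nondegeneracy condition is necessary. In the system $\dot x_1=w_1$, $\dot x_2=x_1^2$, $y=x_2$, started at zero, the inputs $w_1$ and $-w_1$ have the same output. We do not know whether the restriction $\beta\ge d_{2k}-1$ is necessary.

## Appendix A. Linkings and Offsets

### Assignments

Let $S$ be nonempty and independent, and put $q=d(S)-1$. For $j\notin S$, call $(j,j)$ an *admissible pair* of cost $c_{jj}=0$. If $j\notin S$ and $i\to j$ is an edge, call $(j,i)$ an admissible pair of cost $c_{ji}=1$.

An *assignment* is an injective map $m:\mathcal N\setminus S\to\mathcal N$ whose pairs $(j,m(j))$ are admissible. Its cost is the sum of their costs. Its *free set* is the complement of its image.

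The edges $m(j)\to j$ with $m(j)\neq j$ form disjoint paths from $S$ onto the free set, possibly together with cycles. Conversely, disjoint paths starting at the nodes of $S$ give an assignment: map each noninitial node of a path to its predecessor, and fix all nodes off the paths. Hence the minimum cost of an assignment with free set in $Z$ is
$$c^*=\ell(S)-|S|.$$

The next lemma constructs dual variables for this problem. They are a version of Pryce's offsets for differential algebraic equations [9].

**Lemma 8.** *There are integers $h_i$ ($i\in\mathcal N$) and $b_j$ ($j\notin S$) in $[0,q]$ such that $h_i=0$ on $Z$ and*
$$h_i\le b_j+c_{ji}\qquad\text{for every admissible pair }(j,i).\tag{4}$$
*Call a pair* tight *if equality holds in (4), and an assignment tight if all its pairs are. Then:*

1. *There is a tight assignment with free set $Z_S\subseteq Z$.*
2. *There is a tight assignment whose free set $F_S$ contains a node $v\in S$ with $h_v=q$.*

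*Proof.* Let $m$ be the assignment of a minimum linking, with free set $Z_S$. Build an auxiliary digraph on $\mathcal N$. For each admissible pair $(j,i)$ with $i\ne m(j)$, it has an arc $m(j)\Rightarrow i$ of *gain* $c_{j,m(j)}-c_{ji}$.

Reassigning along a simple cycle preserves the free set and lowers the cost by the gain of the cycle. So no cycle has positive gain. Let $h_i\ge0$ be the largest gain of a walk starting at $i$, where the empty walk is allowed, and put $b_j=h_{m(j)}-c_{j,m(j)}$. Then (4) holds, $m$ is tight, and $h_j\le b_j\le h_{m(j)}$.

Suppose $h_i>0$. Among the walks from $i$ of gain $h_i$, take one with the fewest arcs. It is a simple path, and its last arc has positive gain. This arc is therefore $m(j)\Rightarrow j$ for a node $j$ of the linking. If $j$ had a successor $j'$ in the linking, we could append the arc $j\Rightarrow j'$ of gain one. Hence $j\in Z_S$.

Reassigning along the path gives an assignment with free set $Z_S-j+i$ and cost $c^*-h_i$. By minimality of $c^*$, we have $i\notin Z$. Now delete from this assignment its cycles and the path ending at $i$. If that path starts at $u\in S$, we obtain
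$$\ell(S-u)\le c^*-h_i+|S|-1=\ell(S)-h_i-1.$$
Thus $h_i\le q$. This proves everything except item 2.

Choose $v\in S$ attaining $d(S)$. A minimum linking of $S-v$ avoids $v$. Otherwise $v$ would lie on the path from some $u$, and removing the part before $v$ would give $\ell(S-u)<\ell(S-v)$.

Add the one-node path $v$ to this linking. This gives an assignment $m'$ of cost $c^*-q$ with free set $F_S$ satisfying $v\in F_S\subseteq Z+v$. Since $\sum_jb_j=\sum_ih_i-c^*$, summing (4) over the pairs of $m'$ yields
$$\sum_ih_i-h_v\le\sum_ih_i-q.$$
As $h_v\le q$, equality holds. Hence $h_v=q$ and $m'$ is tight. ∎

### Regular matrices

Assume $\operatorname{spark}\Gamma>2k$. Fix the data of Lemma 8 for every nonempty $S\subseteq\mathcal L$ with $|S|\le2k$. For a compatible matrix $A$, define a matrix $M_S(A)$ with rows $j\notin S$ and columns $i\in\mathcal N$ by
$$M_S(A)_{ji}=\begin{cases}1&\text{if }i=j\text{ and }(j,j)\text{ is tight},\\-A_{ji}&\text{if }i\ne j\text{ and }(j,i)\text{ is tight},\\0&\text{otherwise.}\end{cases}$$
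Let $E_S^0(A)\subseteq\mathbb R^Z$ be the coordinate projection of $\ker M_S(A)$.

**Definition 9.** A compatible matrix $A$ is **regular** if it satisfies two conditions.

- (R1) For each of these sets $S$, deleting from $M_S(A)$ either the columns $Z_S$ or the columns $F_S$ leaves an invertible matrix.
- (R2) For all nonempty $S,S'\subseteq\mathcal L$ of size at most $k$, the dimension of $E^0_S(A)+E^0_{S'}(A)$ is maximal among the matrices satisfying (R1).

The terms of each determinant in (R1) correspond to the tight assignments with the given free set. Different assignments give different monomials, so Lemma 8 shows that these determinants are nonzero polynomials in $A$. Under (R1), the space $E_S^0(A)$ is a graph over the coordinates $Z_S$ and has a basis that is rational in $A$. Thus (R2) consists of finitely many maximal rank conditions, and the regular matrices form a nonempty Zariski open set.

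### Proof of Theorem 4

For $v\notin Z$, let $\ell'$ denote the minimum linking size in the graph $g-v$. Then $\lambda_j(v)$ is the minimum of $\ell'(U)$ over the sets $U$ of $j$ out-neighbours of $v$.

Suppose $\operatorname{spark}\Gamma>r$. By induction on $r$ we may assume $\lambda_{r-1}(v)<\infty$. Let $U$ attain this minimum, and put $S=U+v$. This set is independent. In a minimum linking of $S$, the path from $v$ continues to an out-neighbour outside $U$. Hence $\ell(S)\ge1+\lambda_r(v)$, while $\ell(U)\le\lambda_{r-1}(v)$. This proves $\lambda_r(v)<\infty$ and the inequality "$\ge$" in (3).

Conversely, suppose $S$ is dependent and $|S|\le r$. By Menger's theorem, some set of fewer than $|S|$ nodes meets all paths from $S$ to $Z$. A node $v\in S$ outside this set is not a sensor and has $\lambda_r(v)=\infty$.

It remains to prove "$\le$" in (3). We use the usual exchange argument for linkings, compare [10]. Let $1\le|S|\le r$, and let $v\in S$ attain $d(S)$. As shown in the proof of Lemma 8, a minimum linking of $S-v$ avoids $v$. If $v\in Z$, then $d(S)=1$ and we are done. Otherwise let $U$ attain $\lambda_r(v)$.

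In $g-v$, split each node into an arc of capacity one and cost one. Join a new source to all nodes, and join $Z$ to a new sink. Minimum linkings of $U$ and $S-v$ become $0$–$1$ flows, and the first has the larger value. Their difference therefore contains a simple path from source to sink, which runs forward on arcs used only by the first flow and backward on arcs used only by the second. Its first arc leads to a node $u\in U\setminus S$.

Subtract this path from the first flow and add it to the second. The total cost is unchanged. After discarding cycles we obtain
$$\ell'(S-v+u)+\ell'(U-u)\le\ell(S-v)+\lambda_r(v).$$
Finally, $\ell(S)\le1+\ell'(S-v+u)$ and $\ell'(U-u)\ge\lambda_{r-1}(v)$. Hence $d(S)\le1+\lambda_r(v)-\lambda_{r-1}(v)$. ∎

## Appendix B. The Input-Output Map

From now on, $D=d_{2k}$, and $C$ denotes constants that may change from line to line.

### Volterra operators

The letter $V$ stands for any operator $u\mapsto\int_0^tK(t,\tau)u(\tau)\,d\tau$ with a bounded kernel. Such operators are Hilbert–Schmidt. If a matrix function $M(t)$ and its inverse are bounded, the Neumann series shows that $(M+V)^{-1}$ is again of the form $M^{-1}+V$. The new kernel bound depends only on the given bounds and on $T$.

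For multiplication by a function $a\in C^h$ we have
$$J^ha=(a+V)J^h,\qquad aJ^h=J^h(a+V).\tag{5}$$
The first identity follows from $h$ integrations by parts. The second follows from the Leibniz rule for the $h$-th derivative of $aJ^hu$. The kernels are bounded by $C\|a\|_{C^h}$, and they are smooth if $a$ is smooth.

### Time-varying linear systems

Let $\mathcal K$ be a compact set of regular matrices, and let $A:[0,T]\to\mathcal K$ be of class $C^{D-1}$. Write $\Phi_Aw=x_Z$, where $\dot x=Ax+w$ and $x(0)=0$.

Let $E_S$ be the closure of $\Phi_A\mathcal W_S$ in $L^2([0,T];\mathbb R^Z)$, and let $P_S$ be the orthogonal projection onto it. Let $P_S^0$ be the operator that projects orthogonally onto $E^0_S(A(t))$ at each time $t$.

**Lemma 10.** *Let $S\subseteq\mathcal L$ and $1\le|S|\le2k$.*

1. *For $w\in\mathcal W_S$, we have $\|J^{d(S)-1}x\|+\|J^{d(S)}w\|\le C\|\Phi_Aw\|$.*
2. *We have $\|P_S-P_S^0\|_{\rm HS}\le C$.*
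3. *If $A$ is smooth, there are a node $v\in S$ and a linear map $\Lambda:H^\beta\to\mathcal W_S$ such that*
$$\|\Lambda\phi\|_{H^\beta}\le C\|\phi\|_{H^\beta},\qquad\|(\Lambda\phi)_v-\phi\|+\|J\Lambda\phi\|\le C\|J\phi\|,\qquad\|\Phi_A\Lambda\phi\|\le C\|J^{d(S)}\phi\|.$$

*In items 1 and 2, the constants depend on $A$ only through $\mathcal K$ and a bound for $\|A\|_{C^{D-1}}$.*

*Proof.* Use the notation of Lemma 8 and put $M(t)=M_S(A(t))$. The state equations at the nodes without input are
$$x_j-J(Ax)_j=0,\qquad j\notin S.\tag{6}$$
Let $x\in L^2$ solve (6), and put $\xi_i=J^{h_i}x_i$. Applying $J^{b_j}$ to (6) and using (5) gives
$$J^{b_j-h_j}\xi_j-\sum_{i:\ i=j\text{ or }i\to j}J^{b_j+1-h_i}(A_{ji}+V)\xi_i=0.$$
All exponents are nonnegative by (4), and the terms with exponent zero give exactly the entries of $M$. Thus $(M+V)\xi=0$. By (R1), this system can be solved in terms of either $\xi_{Z_S}$ or $\xi_{F_S}$. Consequently
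$$\|\xi\|\le C\|\xi_{Z_S}\|,\qquad\|\xi\|\le C\|\xi_{F_S}\|.\tag{7}$$
Since $\xi_Z=x_Z$, we also obtain
$$x_Z=Ux_{Z_S},\qquad U=U^0+V.\tag{8}$$
Here the columns of $U^0(t)$ form a basis of $E_S^0(A(t))$. The rows indexed by $Z_S$ form the identity in both $U$ and $U^0$.

We can also construct solutions of (6). Substitute $x_i=J^{q-h_i}\eta_i$. By the second identity in (5), the left side of (6) becomes $J^{q-b_j}((M+V)\eta)_j$, with a different operator $V$. Hence every solution of
$$(M+V)\eta=0\tag{9}$$
gives a solution of (6), with $\xi=J^q\eta$. By (R1), we may prescribe either $\eta_{Z_S}$ or $\eta_{F_S}$ freely.

*Item 1.* As $h_i\le q$, (7) gives $\|J^qx\|\le C\|x_Z\|$. Moreover,
$$J^{q+1}w=J^qx-J(A+V)J^qx.$$

*Item 2.* The range of $U$ is closed, and it contains $E_S$ by (8). For the reverse inclusion, solve (9) with an arbitrary $\eta_{Z_S}=u\in L^2$. The resulting solution of (6) has $x_Z=UJ^qu$. The function $x-JAx$ is supported in $S$, so it is an $L^2$ limit of functions $Jw^{(l)}$ with $w^{(l)}\in\mathcal W_S$. Since $(I-JA)^{-1}$ is bounded, $\Phi_Aw^{(l)}\to x_Z$. The range of $J^q$ is dense, and so $E_S=\operatorname{ran}U$.

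It follows that $P_S=U(U^*U)^{-1}U^*$, and $P_S^0$ is given by the same formula with $U^0$. Both $U^*U$ and $(U^0)^*U^0$ are at least $I$, and $\|U-U^0\|_{\rm HS}\le C$. Subtracting the two formulas proves the claim.

*Item 3.* Let $v$ be the node in Lemma 8. Solve (9) with $\eta_v=J\phi$ and $\eta_i=0$ on $F_S-v$. Then $x_v=J\phi$ and $\|x\|\le C\|J\phi\|$.

The operator $V$ in (9) now has a smooth kernel, so it maps $H^s$ boundedly into $H^{s+1}$. Solving (9) for the components outside $F_S$ and using induction on $s$ gives $\|x\|_{H^{\beta+1}}\le C\|\phi\|_{H^\beta}$. Evaluating (9) at $t=0$ gives $x(0)=0$.

Put $\Lambda\phi=\dot x-Ax$. This input lies in $\mathcal W_S$ by (6) and satisfies the first estimate. The second estimate follows from $(\Lambda\phi)_v-\phi=-(Ax)_v$ and $J\Lambda\phi=x-JAx$. For the third, (7) gives $\|x_Z\|\le C\|\xi_{F_S}\|=C\|J^{q+1}\phi\|$. ∎

### Nonlinear systems

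For inputs $w,\tilde w$ of (1), with states $x,\tilde x$, put
$$\tilde A(t)=f'(\tilde x(t)),\qquad\bar A(t)=\int_0^1f'\big(\tilde x(t)+\theta(x(t)-\tilde x(t))\big)\,d\theta.$$

**Lemma 11.** *We have*
$$\|\Phi(w)-\Phi(\tilde w)-\Phi_{\tilde A}(w-\tilde w)\|\le C\|x-\tilde x\|^2\le C\|J(w-\tilde w)\|^2.\tag{10}$$
*Suppose further that $f'(x^0(t))$ is regular for all $t$ and that $\beta\ge D-1$. Then there is $R_0>0$ such that the following holds uniformly over $w,\tilde w\in\Theta$ when $R\le R_0$. The states are bounded in $H^{\beta+1}$. The functions $\tilde A$ and $\bar A$ are bounded in $C^{D-1}$ and take values in a fixed compact set of regular matrices.*

*Proof.* The difference of the states satisfies
$$x-\tilde x=J\bar A(x-\tilde x)+J(w-\tilde w).\tag{11}$$
Since $\bar A$ is bounded, this gives the second inequality in (10). Replacing $\bar A$ by $\tilde A$ in (11) produces a remainder $Jr$ with $|r|\le C|x-\tilde x|^2$ pointwise. The first inequality follows from $\|Jr\|\le C\|r\|_{L^1}$.

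Gronwall's inequality gives $\|x-x^0\|_\infty\le CR$ on $\Theta$. For small $R$, the values of $\tilde A$ and $\bar A$ therefore lie in a compact neighbourhood of the curve $f'(x^0(t))$ within the open set of regular matrices. Repeated differentiation of (1) bounds the states in $H^{\beta+1}$, which embeds into $C^\beta\subseteq C^{D-1}$. ∎

*Proof of the inequality in Theorem 5.* By (11), $x-\tilde x$ is the state of the linear system with matrix $\bar A$ and input $w-\tilde w$. This input has at most $2k$ nonzero components. Lemma 10 applies with uniform constants, either by Lemma 11 or because $\bar A$ is a fixed regular matrix. Since $J$ is bounded, we obtain
$$\|J^{D-1}(x-\tilde x)\|+\|J^D(w-\tilde w)\|\le C\|\Phi(w)-\Phi(\tilde w)\|.\tag{12}$$
Sharpness is proved at the end of Appendix D. ∎

## Appendix C. Upper Bounds

For each task, with its index $\gamma$, we take
$$n=\lceil\epsilon^{-1/(\beta+\gamma)}\rceil,\qquad\text{so that}\qquad\epsilon n^\gamma\asymp n^{-\beta}\asymp\epsilon^{\beta/(\beta+\gamma)}.\tag{13}$$
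We will use that the laws of $y+\epsilon\dot W$ and $y'+\epsilon\dot W$ have Kullback–Leibler divergence $\|y-y'\|^2/(2\epsilon^2)$. Their total variation distance is at most $\|y-y'\|/\epsilon$.

### Smoothing and deterministic noise

On $[0,1]$, choose a basis $p_0,\dots,p_\beta$ of the polynomials of degree at most $\beta$, and biorthogonal functions $\psi_0,\dots,\psi_\beta\in C_c^\infty(0,1)$. The map $u\mapsto\sum_l\langle u,\psi_l\rangle p_l$ reproduces these polynomials. Let $K_n$ apply a rescaled copy of this map on each of $n$ equal subintervals of $[0,T]$, acting componentwise on vectors. Its rank is at most $Cn$, and
$$\|K_nu\|\le Cn^e\|J^eu\|\quad(0\le e\le D),\qquad\|u-K_nu\|\le Cn^{-s}\|u\|_{H^s}\quad(s=\beta,\beta+1).\tag{14}$$
The first estimate is integration by parts on each subinterval. The second is the Bramble–Hilbert lemma.

Adding the two estimates and optimizing over $n$ shows that, for $0<\delta\le1$,
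$$\|J^eu\|\le C\delta\ \text{ and }\ \|u\|_{H^s}\le C\quad\Longrightarrow\quad\|u\|\le C\delta^{s/(s+e)}.\tag{15}$$

For deterministic noise, choose any $\hat w\in\Theta$ with $\|\Phi(\hat w)-y^{\rm data}\|\le\epsilon$. Then (12) and (15) give the upper bound for $\rho_{\rm det}$.

### A known location

Until the last subsection of this appendix we work in the linear model
$$Y=\Phi_Aw+\epsilon\dot W,\qquad w\in\Theta,$$
with $A$ as in Lemma 10. All constants depend on $A$ only through $\mathcal K$ and the bound for $\|A\|_{C^{D-1}}$.

Let $S\subseteq\mathcal L$ and $1\le|S|\le2k$. By Lemma 10 and (14), the map $\Phi_Aw\mapsto K_nw$, for $w\in\mathcal W_S$, is well defined and extends continuously to $E_S$. Extend it by zero on $E_S^\perp$ and call the result $B_S$. Its rank is at most $Cn$, so it can be applied to $Y$, and
$$\|B_S\|\le Cn^{d(S)},\qquad\|B_S\|_{\rm HS}\le Cn^{d(S)+1/2}.\tag{16}$$
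If $S\subseteq S'$, then $B_{S'}$ agrees with $B_S$ on $E_S$.

For $w\in\mathcal W_S$ and $|S|\le k$ we obtain
$$\mathbb E\|B_SY-K_nw\|^2\le C\epsilon^2n^{2d_k+1}.\tag{17}$$
Together with (13), (14) and Markov's inequality, this proves the upper bound for $\rho_{\rm ora}$.

### Two candidate locations

Fix nonempty $S,S'\subseteq\mathcal L$ of size at most $k$. Write $P=P_S$, $P'=P_{S'}$ and $\Delta=P-P'$. We use a classical identity for pairs of projections [11]:
$$\Delta^2P=P(I-P')P=P\Delta^2.\tag{18}$$
The same identity holds with $P$ and $P'$ exchanged. Hence, for any $\kappa>0$, the spectral projection $\Pi=\mathbf 1_{[0,\kappa^2]}(\Delta^2)$ commutes with $P$ and $P'$. For small $\kappa$, it selects the part of the output space on which $E_S$ and $E_{S'}$ are nearly parallel.

**Lemma 12.** *There is $\kappa>0$, depending only on $\mathcal K$, such that $\|\Delta\Pi\|_{\rm HS}\le C$.*

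*Proof.* The operator $\Delta^0=P_S^0-P^0_{S'}$ multiplies by a symmetric matrix that depends continuously on $A(t)$. The kernel of this matrix is
$$(E^0_S\cap E^0_{S'})\oplus(E^0_S+E^0_{S'})^\perp.$$
By (R2), its dimension is constant on $\mathcal K$. By compactness, all nonzero eigenvalues have modulus at least $2\kappa$, for some $\kappa>0$. Thus
$$\|\Delta^0u\|\le(2\kappa)^{-1}\|(\Delta^0)^2u\|\qquad\text{for all }u.$$

By Lemma 10, the operators $G_1=\Delta^0-\Delta$ and $G_2=(\Delta^0)^2-\Delta^2$ have bounded Hilbert–Schmidt norms. For $u\in\operatorname{ran}\Pi$ we have $\|\Delta^2u\|\le\kappa\|\Delta u\|$, and therefore
$$\|\Delta u\|\le\|G_1u\|+\frac1{2\kappa}\|G_2u\|+\frac12\|\Delta u\|.$$
Move the last term to the left, square, and sum over an orthonormal basis of $\operatorname{ran}\Pi$. ∎

**Proposition 13.** *There is an estimator $\hat w_{S,S'}$ such that, for every $w\in\mathcal W_S\cup\mathcal W_{S'}$,*
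$$\mathbb E\|\hat w_{S,S'}-K_nw\|^2\le C\epsilon^2\big(n^{2d_k+1}+n^{2D}\big).$$

*Proof.* On $\ker\Pi$, the operator $\Delta^2$ has an inverse of norm at most $\kappa^{-2}$. Define the bounded operators
$$X=\Delta^{-2}(I-\Pi)P(I-P'),\qquad X'=\Delta^{-2}(I-\Pi)P'(I-P),$$
and the finite rank operators
$$L=B_SX+B_{S'}X'+B_S\Pi,\qquad L'=B_SX+B_{S'}X'+B_{S'}\Pi.$$
By (16), both $L$ and $L'$ have Hilbert–Schmidt norm at most $Cn^{d_k+1/2}$.

The operator $Q=\Delta\Pi$ is self-adjoint and Hilbert–Schmidt. Let $\omega_l$ be its eigenvalues, with orthonormal eigenvectors $e_l$. The series
$$\tau=\sum_l\omega_l\big(\langle Y,e_l\rangle^2-\epsilon^2\big)$$
has independent terms and converges almost surely and in mean square. We set
$$\hat w_{S,S'}=\begin{cases}LY&\text{if }\tau\ge0,\\ L'Y&\text{if }\tau<0.\end{cases}$$

Exchanging $S$ and $S'$ exchanges $L$ and $L'$ and reverses the sign of $\tau$. It therefore suffices to treat $w\in\mathcal W_S$, counting $\tau=0$ as a wrong decision. Put
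$$y=\Phi_Aw,\qquad u=\Pi y\in E_S,\qquad\zeta=\|u-P'u\|.$$
By (18), $Xy=y-u$, and clearly $X'y=0$. Hence
$$Ly=K_nw,\qquad L'y=K_nw+B_{S\cup S'}(P'u-u).$$
Using (16), we get
$$\mathbb E\|\hat w_{S,S'}-K_nw\|^2\le C\epsilon^2n^{2d_k+1}+Cn^{2D}\,\zeta^2\,\mathbb P(\tau\le0).\tag{19}$$

Now $Qy=u-P'u$ and $\langle y,Qy\rangle=\langle u,u-P'u\rangle=\zeta^2$. Thus
$$\mathbb E\tau=\zeta^2,\qquad\operatorname{Var}\tau=4\epsilon^2\zeta^2+2\epsilon^4\|Q\|_{\rm HS}^2.$$
Lemma 12 and Chebyshev's inequality give
$$\zeta^2\,\mathbb P(\tau\le0)\le\min\{\zeta^2,\ 4\epsilon^2+C\epsilon^4/\zeta^2\}\le C\epsilon^2.$$
Inserting this into (19) completes the proof. ∎

### Reconstruction at an unknown location

We combine the pairwise estimators by a comparison rule of the kind used by Goldenshluger and Lepski [12]. Let $S$ and $S'$ range over the nonempty subsets of $\mathcal L$ of size at most $k$. Choose a set $\tilde S$ that minimizes the score
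$$S\longmapsto\max_{S'}\|B_SY-\hat w_{S,S'}\|,$$
and put $\hat w=B_{\tilde S}Y$.

Let $S_*$ be a candidate containing $\operatorname{supp}w$. Let $\delta$ be the largest distance from $K_nw$ among the estimators $B_{S_*}Y$, $\hat w_{S_*,S}$ and $\hat w_{S,S_*}$, over all $S$. There is a fixed finite number of them, so (17) and Proposition 13 give
$$\mathbb E\delta^2\le C\epsilon^2n^{2\gamma},\qquad\gamma=\max\{d_k+\tfrac12,D\}.$$
The score of $S_*$ is at most $2\delta$, and hence so is the score of $\tilde S$. Therefore
$$\|\hat w-K_nw\|\le\|B_{\tilde S}Y-\hat w_{\tilde S,S_*}\|+\delta\le3\delta.$$
With (13), (14) and Markov's inequality, this proves the upper bound for $\rho_{\rm rec}$.

### Localization

If $D>d_k$, localization and reconstruction have the same index. Whenever $\|\hat w-w\|\le\rho$, the set $\hat S=\{i:\|\hat w_i\|>\rho\}$ lies in $\operatorname{supp}w$ and contains every $i$ with $\|w_i\|\ge3\rho$. This settles that case.

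Now let $D=d_k$, and put $\delta=\epsilon n^{D+1/4}\asymp n^{-\beta}$. For $i\in S\subseteq\mathcal L$ with $|S|\le2k$, let $B_{S,i}$ be the $i$-th component of $B_S$, and define
$$\tau_{S,i}=\|B_{S,i}Y\|^2-\epsilon^2\|B_{S,i}\|^2_{\rm HS}.$$
If $\operatorname{supp}w\subseteq S$, this statistic has mean $\mu_i^2=\|K_nw_i\|^2$. By (16),
$$\operatorname{Var}\tau_{S,i}\le C(\epsilon^2n^{2D}\mu_i^2+\epsilon^4n^{4D+1})\le C(\delta^2\mu_i^2+\delta^4).$$
Take a large constant $C_1$. By Chebyshev's inequality, the following holds with probability at least $1-\alpha$, simultaneously for all these pairs $(S,i)$ with $\operatorname{supp}w\subseteq S$:
$$\tau_{S,i}\le C_1\delta^2\ \text{ if }w_i=0,\qquad\tau_{S,i}>C_1\delta^2\ \text{ if }\mu_i^2\ge2C_1\delta^2.\tag{20}$$

Call a possibly empty set $S\subseteq\mathcal L$ of size at most $k$ *plausible* if $\tau_{S\cup S',i}\le C_1\delta^2$ for all $S'\subseteq\mathcal L$ of size at most $k$ and all $i\in S'\setminus S$. Let $\hat S$ be the intersection of the plausible sets, or the empty set if there are none.

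On the event (20), the true support is plausible, so $\hat S\subseteq\operatorname{supp}w$. Taking $S'=\operatorname{supp}w$ shows that every plausible set contains all $i$ with $\mu_i^2\ge2C_1\delta^2$. By (14), these include all $i$ with $\|w_i\|\ge Cn^{-\beta}$. This proves the upper bound for $\rho_{\rm loc}$.

### Reduction of the nonlinear case

We linearize at a preliminary estimate, as in Le Cam's one-step method. Generate an independent white noise $\dot W'$ and put $Y^\pm=Y\pm\epsilon\dot W'$. These are independent observations of $\Phi(w)$ with noise level $\sqrt2\epsilon$.

By Lemma 11, $\Phi(\Theta)$ is bounded in $H^{\beta+1}$. Put
$$n_0=\lceil\epsilon^{-1/(\beta+3/2)}\rceil,\qquad\delta=\epsilon^{(\beta+1)/(\beta+3/2)}.$$
Then (14) gives $\mathbb E\|K_{n_0}Y^+-\Phi(w)\|^2\le C\delta^2$.

Fix a finite subset of $\Theta$ whose outputs form a $\delta$-net of $\Phi(\Theta)$. Let $\tilde w$ be an element of this subset whose output is closest to $K_{n_0}Y^+$. With probability at least $1-\alpha/3$, we have $\|\Phi(\tilde w)-\Phi(w)\|\le C\delta$. On this event, (12) and (15), with $e=D-1$ and $s=\beta+1$, give
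$$\|x-\tilde x\|^2\le C\epsilon^{\nu},\qquad\nu=\frac{2(\beta+1)^2}{(\beta+D)(\beta+3/2)}.$$
Since $\beta+D\le2\beta+1$, the denominator is at most $2(\beta+1)^2-\frac12$. Thus $\nu>1$.

By (10), on the same event,
$$Y^--\Phi(\tilde w)+\Phi_{\tilde A}\tilde w=\Phi_{\tilde A}w+r+\sqrt2\,\epsilon\dot W'',\qquad\|r\|\le C\epsilon^\nu,$$
where $\dot W''$ is a white noise independent of $Y^+$. The left side can be computed from the data. Given $Y^+$, its law is within total variation distance $C\epsilon^{\nu-1}$ of the linear model with matrix $\tilde A$.

Apply the linear procedures to it with error probability $\alpha/3$. Their constants are uniform in $\tilde w$ by Lemma 11. For small $\epsilon$, the total error probability is at most $\alpha$. This completes the proof of the upper bounds in Theorem 6. ∎

## Appendix D. Lower Bounds

We use the standard two-point, Fano and mixture arguments [6, 13]. The inputs to which we apply them come from item 3 of Lemma 10.

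Let $A(t)=f'(x^0(t))$, which is smooth. In each case below we choose a set $S$, with $d=d(S)$, and an index $\gamma\in\{d,d+\frac14,d+\frac12\}$. Let $v$ and $\Lambda$ be as in Lemma 10, and let $n$ be as in (13). Put $a=cn^{-\beta}$ for a small constant $c>0$. The other constants below do not depend on $c$.

Fix a nonzero $\psi\in C_c^\infty(0,1)$. For $\sigma\in\mathbb R^n$, define
$$\phi_\sigma(t)=a\sum_{l=1}^n\sigma_l\,\psi^{(d)}(nt/T-l+1),\qquad w^\sigma=\Lambda\phi_\sigma.$$
The summands and their first $d$ integrals have disjoint supports. Hence $\|J^e\phi_\sigma\|\asymp an^{-e-1/2}|\sigma|$ for $0\le e\le d$, where $|\sigma|$ is the Euclidean norm. For large $n$, Lemma 10 gives a constant $c_1>0$ such that
$$\|w_v^\sigma\|\ge c_1an^{-1/2}|\sigma|,\qquad\|\Phi_Aw^\sigma\|\le Cc\,\epsilon\,n^{\gamma-d-1/2}|\sigma|.\tag{21}$$

For sign vectors $\sigma\in\{\pm1\}^n$ and small $c$, we also have
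$$\|w^\sigma\|_{H^\beta}\le Cc\le R,\qquad\|Jw^\sigma\|\le Cn^{-\beta-1}.$$
Both bounds persist if we set some components of $w^\sigma$ to zero or change their signs. For all the resulting inputs $w$ we have, uniformly,
$$\Phi(w)=\Phi(0)+\Phi_Aw+o(\epsilon).\tag{22}$$
For linear $f$ the remainder is zero. Otherwise it is $O(n^{-2\beta-2})$ by (10), which is $o(\epsilon)$ because $\gamma\le D+\frac12<\beta+2$.

### Confusing two locations

Choose $S$ with $|S|\le2k$ and $d=D$. Put $\gamma=D$ and fix a sign vector $\sigma$. Split $S$ into disjoint sets $S_1\ni v$ and $S_2$, each of size at most $k$. Let $w^{(1)}$ be the restriction of $w^\sigma$ to $S_1$, and let $w^{(2)}$ be the restriction of $-w^\sigma$ to $S_2$.

Both inputs lie in $\Theta$, and their difference is $w^\sigma$. For small $c$ and $\epsilon$, (21) and (22) give
$$\|\Phi(w^{(1)})-\Phi(w^{(2)})\|<(1-2\alpha)\epsilon,\qquad\|w_v^{(1)}\|\ge c_1a,\qquad w_v^{(2)}=0.$$
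Under deterministic noise, the two inputs can produce the same data. Under white noise, no test distinguishes them with both error probabilities at most $\alpha$. Hence each of $\rho_{\rm det}$, $\rho_{\rm rec}$ and $\rho_{\rm loc}$ is at least
$$c_1a/2\asymp\epsilon^{\beta/(\beta+D)}.$$

### Reconstructing an error at a known location

Choose $S$ with $|S|\le k$ and $d=d_k$, and put $\gamma=d_k+\frac12$. By the Varshamov–Gilbert bound, for large $n$ there are at least $2^{n/8}$ sign vectors with pairwise distances $|\sigma-\sigma'|\ge\sqrt{n/2}$.

The corresponding inputs lie in $\Theta\cap\mathcal W_S$. By (21), their pairwise distances are at least $c_1a/\sqrt2$. By (21) and (22), the pairwise Kullback–Leibler divergences of the observations are at most $Cc^2n+o(1)$. Fano's inequality shows that every rule for identifying $\sigma$ has maximal error probability at least
$$1-\frac{Cc^2n+o(1)+\log2}{(n/8)\log2}.$$
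This exceeds $\frac12$ for small $c$ and large $n$. Consequently
$$\rho_{\rm rec}\ge\rho_{\rm ora}\ge c_1a/3\asymp\epsilon^{\beta/(\beta+d_k+1/2)}.$$

### Detecting an error

Keep the same set $S$ and put $\gamma=d_k+\frac14$. Define a symmetric matrix $G$ by
$$\sigma^TG\sigma'=\epsilon^{-2}\langle\Phi_Aw^\sigma,\Phi_Aw^{\sigma'}\rangle.$$
By (21), $\|G\|\le Cc^2n^{-1/2}$.

In the linearized model, compare the input $0$ with the uniform mixture of the inputs $w^\sigma$ over all sign vectors. With $\sigma,\sigma'$ independent and uniform, the $\chi^2$ divergence satisfies
$$1+\chi^2=\mathbb E\exp(\sigma^TG\sigma')\le\mathbb E\exp(|G\sigma|^2/2)\le\exp(n\|G\|^2/2)\le\exp(Cc^4).$$
By (22), passing to the model (2) changes the total variation distance by $o(1)$. For small $c$ and $\epsilon$, this distance is therefore less than $1-2\alpha$.

A localization procedure with $\rho\le c_1a$ would have $\mathbb P(v\in\hat S)\le\alpha$ for the zero input and $\mathbb P(v\in\hat S)\ge1-\alpha$ under the mixture. This is impossible, so
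$$\rho_{\rm loc}\ge c_1a\asymp\epsilon^{\beta/(\beta+d_k+1/4)}.$$
The three constructions together give all the lower bounds in Theorem 6.

Finally, suppose the inequality in Theorem 5 held with $D-1$ in place of $D$. Then (15) would give $\rho_{\rm det}\le C\epsilon^{\beta/(\beta+D-1)}$, contradicting the first construction. This proves the sharpness assertion of Theorem 5. ∎
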